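\documentclass[final]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\newcommand{\ba}{{\boldsymbol a}}\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bg}{{\boldsymbol g}}\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bA}{{\boldsymbol A}}\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\bC}{{\boldsymbol C}}\newcommand{\bD}{{\boldsymbol D}}
\newcommand{\bE}{{\boldsymbol E}}\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\bI}{{\boldsymbol I}}\newcommand{\bM}{{\boldsymbol M}}
\newcommand{\bN}{{\boldsymbol N}}\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bQ}{{\boldsymbol Q}}\newcommand{\bR}{{\boldsymbol R}}
\newcommand{\bS}{{\boldsymbol S}}\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bW}{{\boldsymbol W}}\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}\newcommand{\bZ}{{\boldsymbol Z}}
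\newcommand{\bGam}{{\boldsymbol \Gamma}}\newcommand{\bTh}{{\boldsymbol \Theta}}
\newcommand{\cA}{{\mathcal A}}\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cR}{{\mathcal R}}\newcommand{\cX}{{\mathcal X}}
\newcommand{\E}{{\mathbb E}}\newcommand{\im}{{\mathrm i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathbb R}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}
\title{Sharp Minimax Asymptotics for Off-the-Grid Line Spectrum Denoising with Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals that share a few continuous-valued frequencies can be denoised jointly by atomic norm minimization, but its error bounds either grow with the amplitudes or require separated frequencies. In this paper we study $L$ fully observed signals of length $n$ that share $r$ undamped frequencies, in white Gaussian noise of known variance $\sigma^2$. We assume nothing about the separation or the amplitudes. We show that the minimax total squared error is $\sigma^2r[\Psi+O((L+\log n)^{1-c})]$, where $\Psi=L\max\{1,s\}$, $s$ solves $s-\log(1+s)=\log(n/r)/L$, and $c>0$ is a small numerical constant. This is asymptotically exact when $r\le n^{1-\gamma}$ or $L\ge\gamma\log n$ for a fixed $\gamma>0$. In that range, frequencies off the grid cost no more than frequencies on the DFT grid, even in the leading constant. Moreover, the risk matches that of an oracle knowing the frequencies once $L$ reaches $\log(n/r)/(1-\log2)$. The bound is attained in polynomial time, without knowing $r$, by semidefinite programs that fit a piecewise time-invariant filter to the sample covariance matrix. In contrast, atomic norm denoising with any fixed regularization parameter has worst-case risk at least $\sigma^2(n-1)L$ already for two frequencies.
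\end{abstract}

\section{Introduction}
Sensor arrays, vibration monitors and multichannel spectrometers record ensembles of signals that are built from the same few complex sinusoids. A basic task is to remove the noise from such an ensemble without knowing the frequencies. If the frequencies lie on the DFT grid, a unitary transform turns this into the estimation of a row-sparse matrix, which is well understood \cite{DJHS,LPVT,DJM}. Physical frequencies do not lie on a grid, and pretending that they do can be costly \cite{CSPC}.

Atomic norm minimization \cite{CRPW} removes the grid. For one signal, it gives exact recovery from consecutive or random samples \cite{CF,TBSR} and denoising guarantees \cite{BTR,TBR}. Li and Chi \cite{LC} and Yang and Xie \cite{YX} extended it to multiple measurement vectors (MMV). The denoising bound of \cite{LC} is proportional to the atomic norm of the ensemble, and so it deteriorates as the signals become stronger. The bounds of \cite{TBR,LYTW} are free of the amplitudes, but they need frequencies separated by a few multiples of $1/n$.

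Li and Chi closed their paper by asking how separation, the number of measurement vectors and the noise level trade off for methods based on convex optimization. For denoising, this question has three parts. What is the smallest achievable error? How many measurement vectors make up for not knowing the frequencies? Can a convex program achieve this when the frequencies are arbitrarily close?

\subsection{Our Contributions and Comparisons to Related Work}
We answer these questions for full observations in Gaussian noise of known variance. Theorem~\ref{thm:main} gives the minimax risk over all ensembles with $r$ frequencies, up to a remainder that is of lower order when $r\le n^{1-\gamma}$ or $L\ge\gamma\log n$. In that range, separation has no effect on the leading term, and there is a sharp transition at
$$L=\frac{\log(n/r)}{1-\log2}\approx3.26\log(n/r).$$
Above it, the risk is asymptotically the oracle value $\sigma^2rL$. Below it, the risk is larger by an explicit factor. The optimum is attained by semidefinite programming (SDP). It is not attained by atomic norm denoising, which in the worst case barely improves on the raw data (Proposition~\ref{prop:ast}).

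Under a separation condition, the known bounds are of order $\sigma^2r\log n$ for $L=1$ \cite{TBR} and $\sigma^2rL\log n$ for general $L$ \cite{LYTW}. Without separation, the closest work is on the adaptive filters of Juditsky and Nemirovski \cite{JN,OHJN}. The best published bound that we know is due to Ostrovskii \cite{Ost}, and is of order $\sigma^2r\log(en)\log^2(er)\log(en/r)$ for $L=1$. It holds for a larger class, which includes damped sinusoids. For undamped sinusoids, $L=1$ and $r\le n^{1-\gamma}$, we obtain $(1+o(1))\sigma^2r\log(n/r)$, which is the classical on-grid value \cite{DJHS}.

We use two ideas from this line of work. A filter maps a sum of sinusoids to a sum of the same sinusoids, which makes the error independent of the amplitudes \cite{OHJN}. The Christoffel function of the signal subspace is a reproducing filter with small norms \cite{Ost}. To reach the exact constant, we let the filter vary in time so that it can imitate the orthogonal projection onto the signal subspace. We then tie it to a positive semidefinite (PSD) matrix that is localized in frequency, whose trace is penalized as in Mallows' criterion \cite{Mal}. The ends of the record are handled by a leverage bound of order $r/\sqrt{nt}$ at distance $t$ from an end (Lemma~\ref{lem:edge}). Bounds of order $r/t$ are known \cite{BE,CP}, but are too weak for this purpose. The related problem of extrapolation beyond the ends is studied in \cite{Zha}.

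Our results have limits. The exponent in the remainder is small and the SDP is large, so we make no claim about practical performance, and we report no numerical experiments. The algorithm estimates the signals, not their frequencies. Partial observations are not treated.

\subsection{Paper Organization and Notations}
Section~\ref{sec:model} presents the model and its minimax risk. Section~\ref{sec:alg} develops the algorithm and its guarantee, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

Bold capitals are matrices and bold lowercase letters are vectors. Time is indexed by $\{0,\dots,n-1\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\ip{\bX}{\bY}=\mathrm{Re}\trace(\bY^*\bX)$. For a set $I$ of times, $\bD_I$ is the diagonal projection onto $I$. A finite sequence $(\phi_l)$ has frequency response $\hat\phi(f)=\sum_l\phi_le^{2\pi\im fl}$, with $L^p$ norms taken over $[0,1)$. Logarithms are natural. The notation $x\lesssim y$ means $x\le Cy$ for a numerical constant $C$, whose value may change from line to line.

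\section{Signal Model with MMV and its Minimax Risk}\label{sec:model}

\subsection{Signal Model with MMV}
For $f\in[0,1)$, let $\ba(f)=n^{-1/2}[1,e^{2\pi\im f},\dots,e^{2\pi\im f(n-1)}]^T$. For $1\le r\le n$, let $\cX_r$ be the set of matrices
\begin{equation}\label{eq:model}
\bX^\star=\bV\bC,\qquad \bV=[\ba(f_1),\dots,\ba(f_r)],
\end{equation}
where $f_1,\dots,f_r$ are any distinct frequencies and $\bC\in\mathbb C^{r\times L}$ is arbitrary. The sources may therefore be coherent, clustered, or of very different strengths. We denote by $\bP$ the orthogonal projection onto the range of $\bV$. We observe
$$\bZ=\bX^\star+\sigma\bN,$$
where $\bN$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries and $\sigma>0$ is known. The minimax risk is
$$\cR(n,r,L)=\inf_{\hat\bX}\sup_{\bX^\star\in\cX_r}\E\|\hat\bX-\bX^\star\|_F^2 .$$
If the frequencies were known, $\bP\bZ$ would be minimax, with risk $\sigma^2rL$.

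\subsection{Minimax Risk of the MMV Model}
Let $\Upsilon(s)=s-\log(1+s)$. For $\lambda\ge0$, define
\begin{equation}\label{eq:psi}
\Psi(L,\lambda)=L\max\{1,\Upsilon^{-1}(\lambda/L)\},
\end{equation}
where $\Upsilon$ is inverted on $[0,\infty)$. Since $(1-\log2)s\le\Upsilon(s)\le s$ for $s\ge1$, we have
\begin{equation}\label{eq:psibounds}
\max\{L,\lambda\}\le\Psi(L,\lambda)\le\max\Big\{L,\frac{\lambda}{1-\log2}\Big\}.
\end{equation}
Throughout the paper,
$$H=L+\log n,\qquad \eta=H^{-1/250}.$$

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that, for all $L\ge1$ and $1\le r\le n$,
$$-CH^{3/4}\le\frac{\cR(n,r,L)}{\sigma^2r}-\Psi\Big(L,\log\frac nr\Big)\le CH^{1-1/250}.$$
The lower bound holds even if the frequencies are restricted to the DFT grid. The upper bound is attained, for all $r$ simultaneously, by one randomized estimator that uses only $\bZ$ and $\sigma$. It runs in time polynomial in $n$, $L$ and $\log(2+\|\bZ\|_F/\sigma)$.
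\end{theorem}

The proof is in Appendix~\ref{app:main}. Its upper bound rests on Theorem~\ref{thm:sdp} below. By \eqref{eq:psibounds}, the remainder is negligible in the following range.

\begin{corollary}\label{cor:asym}
Fix $\gamma>0$, and let $n\to\infty$ with $r\le n^{1-\gamma}$ or $L\ge\gamma\log n$. Then
$$\cR(n,r,L)=(1+o(1))\,\sigma^2r\,\Psi(L,\log(n/r)).$$
In particular, $\cR(n,r,L)\sim\sigma^2rL$ if and only if $\liminf L/\log(n/r)\ge1/(1-\log2)$.
\end{corollary}

The formula has a simple reading. A sinusoid of total energy $\sigma^2Ls$ can hide among $n/r$ noise peaks as long as $L\Upsilon(s)<\log(n/r)$, and then all of its energy is lost. A visible sinusoid costs $\sigma^2L$. The worst case is the larger of these two losses. For example, in the range of Corollary~\ref{cor:asym}, the ratio to the oracle risk tends to about $2.15$ when $L\sim\log(n/r)$.

\subsection{Atomic Norm Denoising without Separation}
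Let $\|\cdot\|_\cA$ be the MMV atomic norm of \cite{LC}, whose atoms are $\ba(f)\bb^*$ with $\|\bb\|_2=1$. The estimator studied there is
\begin{equation}\label{eq:ast}
\hat\bX_\cA=\argmin_{\bX}\tfrac12\|\bZ-\bX\|_F^2+\kappa\|\bX\|_\cA .
\end{equation}

\begin{prop}\label{prop:ast}
For $n\ge2$, $L\ge1$ and any fixed $\kappa\ge0$,
$$\sup_{\bX^\star\in\cX_2}\E\|\hat\bX_\cA-\bX^\star\|_F^2\ge\sigma^2(n-1)L.$$
\end{prop}

The raw data have risk $\sigma^2nL$, so a different convex program is needed. The proof, in Appendix~\ref{app:ast}, combines the known difficulty of close spikes of opposite sign \cite{DP} with the high signal-to-noise limit of proximal denoising \cite{OH}.

\section{Structured Filter Fitting for MMV Model}\label{sec:alg}
We estimate $\bX^\star$ by $\hat\bA\bZ$, where $\hat\bA$ is fitted to the data. The candidate matrices must come close to every projection $\bP$, yet they must not be able to fit the noise. Set
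$$\varepsilon=\eta^{12}/8,\qquad K=\min\{n,\lceil\varepsilon^{-5}\rceil\}.$$

\subsection{Piecewise Filters and Localized Atoms}
We first define a partition $\cJ$ of the time axis into intervals. If $K=n$, all intervals are single points. Otherwise, let $w=\lceil\varepsilon n\rceil$, so that $\varepsilon^{-4}\le w\le2\varepsilon n\le n/4$. Cut the center $T=[w,n-w)$ into intervals with lengths between $w/2$ and $w$. Cut the left edge $[0,w)$ at the points
\begin{equation}\label{eq:cuts}
d_0=0,\quad d_{i+1}=\min\{w,\lceil n^{1/3}(d_i+1)^{2/3}\rceil\},
\end{equation}
and cut the right edge symmetrically.

Put $u_i=(d_i+1)/n$. Consecutive left-edge intervals satisfy $u_{i+1}\ge u_i^{2/3}$, and all of them have $1/n\le u_i\le w/n\le1/4$. Hence there are $O(\log(eH))$ edge intervals, and the $u_i$ grow at least geometrically, so that
\begin{equation}\label{eq:edgesum}
\textstyle\sum_iu_i^{1/6}\lesssim\varepsilon^{1/6}\le\eta^2 .
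\end{equation}
For both kinds of partition,
\begin{equation}\label{eq:sizes}
|\cJ|+K\lesssim\eta^{-60}.
\end{equation}

Let $\cF$ be the linear space of \emph{piecewise filters}. These are the $n\times n$ matrices that act on each $J\in\cJ$ as
$$(\bA\bx)_t=\textstyle\sum_l\phi^J_lx_{t+l},\qquad t\in J,$$
where $\phi^J_l=0$ unless $J+l\subset[0,n)$. Since $\bD_J\bA\ba(f)=\hat\phi^J(f)\bD_J\ba(f)$, every $\bA\in\cF$ satisfies
\begin{equation}\label{eq:D}
(\bA-\bI)\bX^\star\in\cD:=\mathrm{span}\{\bD_J\ba(f_i)\bC_{i,:}\}_{J\in\cJ,\,i\le r},
\end{equation}
where $\bC_{i,:}$ is the $i$th row of $\bC$. The dimension of $\cD$ is at most $r|\cJ|$, regardless of $L$ and the amplitudes.

Next, for $j\in\mathbb Z_n$, let $\bQ_j=\sum_{k=j}^{j+K-1}\ba(k/n)\ba(k/n)^*$. We call its range the $j$th \emph{band}, and note that $\sum_j\bQ_j=K\bI$. Define
$$\cB=\Big\{\frac1K\sum_{j\in\mathbb Z_n}\bB_j:\ \mathbf 0\preceq\bB_j\preceq\bQ_j\Big\}.$$
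Every $\bB\in\cB$ satisfies $\mathbf 0\preceq\bB\preceq\bI$.

Finally, for a cyclic interval $I\subset\mathbb Z_n$, let $\bg_{I,k}=\sqrt{n/|I|}\,\bD_I\ba(k/n)$. Let $\|\cdot\|_\cG$ be the atomic norm whose atoms are
\begin{itemize}
\item $\bu\bv^*$, with $\bu$ and $\bv$ unit vectors of the same band;
\item $e^{\im\theta}\bg_{I,k}\bg_{I',k}^*$, with $I$, $I'$, $k$ and $\theta$ arbitrary.
\end{itemize}
Intervals of length one show that these atoms span all matrices. Each atom has nuclear norm one, so $|\trace(\bM)|\le\|\bM\|_*\le\|\bM\|_\cG$.

\subsection{Filter Fitting with SDP}
For a parameter $\lambda\in[0,\log n]$ and a numerical constant $C_0$, set
$$\tau=L+\Psi(L,\lambda)+C_0\eta H,\qquad\mu=C_0H/\eta .$$
We propose $\hat\bX_\lambda=\hat\bA\bZ$, where $(\hat\bA,\hat\bB)$ solves
\begin{align}
\min_{\bA\in\cF,\,\bB\in\cB}\ &\frac{\|\bZ-\bA\bZ\|_F^2}{2\sigma^2}+\tau\trace(\bB)+\mu\|\bA-\bB\|_\cG\nonumber\\
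\text{s.t.}\quad&\|\bA-\bB\|_\cG\le C_0n.\label{eq:sdp}
\end{align}
For intuition, suppose that $\bA=\bB$ were diagonal in the DFT basis. Then \eqref{eq:sdp} would multiply each DFT row $\boldsymbol z_k$ by $(1-\tau\sigma^2/\|\boldsymbol z_k\|_2^2)_+$, which is a James--Stein rule \cite{DJM}.

The norm $\|\cdot\|_\cG$ is a minimal sum of $n$ nuclear norms and $O(n^5)$ absolute values under a linear constraint. Hence \eqref{eq:sdp} is an SDP of size polynomial in $n$. The data enter only through $\bZ\bZ^*$, so this size bound does not depend on $L$. The feasible set is bounded, and $\bA=\bB=\bI/2$ is strictly feasible. Standard methods \cite{NN} therefore reach objective accuracy $\delta$ in time polynomial in $n$, $L$, $\log(2+\|\bZ\|_F/\sigma)$ and $\log(1/\delta)$.

The objective is strongly convex in $\bA\bZ$. Thus $\hat\bX_\lambda$ is unique, and a $\delta$-accurate solution is within $\sigma\sqrt{2\delta}$ of it in Frobenius norm. With $\delta=1/H$, the bounds below change only in their constants.

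\subsection{Performance Guarantees without Separation}
We begin with filters that reproduce the signal while looking only $d$ samples into the past.

\begin{lemma}\label{lem:edge}
For any distinct $f_1,\dots,f_r$ and any integer $0\le d<n$, there is a sequence $\phi$ supported on $[-d,\lceil n/2\rceil)$ such that $\hat\phi(f_i)=1$ for all $i$, $\|\hat\phi\|_\infty\le2$, and
$$\|\hat\phi\|_1\lesssim\frac r{\sqrt{n(d+1)}},\qquad\|\hat\phi(\cdot+x)-\hat\phi\|_1\lesssim r\sqrt{\frac{|x|}n}$$
for $|x|\le1/2$. Consequently,
\begin{equation}\label{eq:lev}
P_{tt}\lesssim\frac r{\sqrt{n\min\{t+1,n-t\}}}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:edge}. By \eqref{eq:lev}, the edges carry only a small fraction of $\trace(\bP)=r$. As a result, $\bP$ is nearly invariant under short time shifts, which leads to the next proposition. It is proved in Appendix~\ref{app:oracle}.

\begin{prop}\label{prop:oracle}
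For any distinct $f_1,\dots,f_r$, there are $\bA_0\in\cF$ and $\bB_0\in\cB$ such that $\bA_0\bV=\bV$, $\trace(\bB_0)=r$, and
$$\|\bA_0-\bB_0\|_\cG+\|\bA_0-\bP\|_F^2\lesssim\eta^2r,\qquad\|\bA_0\|\lesssim1/\eta .$$
\end{prop}

The identity $\bA_0\bV=\bV$ is exact. This is what allows unbounded amplitudes in the following guarantee, whose proof is in Appendix~\ref{app:sdp}.

\begin{theorem}\label{thm:sdp}
There are numerical constants $C_0$ and $C$ such that, for all $L\ge1$, $1\le r\le n$, $\lambda\in[0,\log n]$ and $\bX^\star\in\cX_r$,
$$\E\|\hat\bX_\lambda-\bX^\star\|_F^2\le\sigma^2\big(r\Psi(L,\lambda)+Cr\eta H+16ne^{-\lambda}\big).$$
\end{theorem}

If $r$ is known, the single program with $\lambda=\log(n/r)$ attains the upper bound of Theorem~\ref{thm:main}. The choice $\lambda=\log n$ needs no knowledge of $r$. As $n\to\infty$, it is asymptotically minimax when $r=n^{o(1)}$ or $L\ge\log n/(1-\log2)$.

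\section{Conclusion and Future Work}\label{sec:concl}
We have determined the minimax risk of denoising fully observed ensembles of undamped sinusoids in white Gaussian noise, to leading order when $r\le n^{1-\gamma}$ or $L\ge\gamma\log n$. In this range, neither the absence of a grid, nor the absence of separation, nor the requirement of polynomial time changes the leading term. About $3.26\log(n/r)$ measurement vectors fully make up for the unknown frequencies.

Several questions remain. One is the sharp risk under partial observations, where missing samples break the filter structure behind \eqref{eq:D}. Another is the extension to damped sinusoids, for which \eqref{eq:lev} fails. It would also be useful to treat small $L$ with $r$ close to $n$, and to find a smaller program with a smaller remainder.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
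By scaling, take $\sigma=1$. Write $\lambda_r=\log(n/r)$ and $\Psi=\Psi(L,\lambda_r)$. By \eqref{eq:psibounds}, $\Psi\lesssim H$.

\emph{Upper bound.} We use the noise splitting device of \cite{Nem}. Generate an independent copy $\bN'$ of $\bN$, and put
$$\bZ_1=\bZ+\sqrt\eta\,\bN',\qquad\bZ_2=\bZ-\bN'/\sqrt\eta .$$
These are independent observations of $\bX^\star$, with noise variances $1+\eta$ and $1+1/\eta$. Compute $\hat\bX_\lambda$ from $\bZ_1$ for each integer $\lambda\in[0,\log n]$. Output the candidate $\hat\bX$ that is closest to $\bZ_2$.

Let $\hat\bX'$ be the candidate with $\lambda=\lfloor\lambda_r\rfloor$, and let $e$ and $e'$ be the squared errors of $\hat\bX$ and $\hat\bX'$. Let $\zeta$ be the largest absolute inner product of $\bZ_2-\bX^\star$ with a normalized nonzero difference $\hat\bX_\lambda-\hat\bX'$, or zero if there is none. Conditioning on $\bZ_1$ gives $\E\zeta^2\lesssim\eta^{-1}\log(eH)$. The selection rule implies
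$$e\le e'+2\zeta\|\hat\bX-\hat\bX'\|_F\le e'+\tfrac\eta2(e+e')+4\zeta^2/\eta,$$
so $e\le(1+2\eta)e'+8\zeta^2/\eta$. By Theorem~\ref{thm:sdp} and the monotonicity of $\Psi$ in $\lambda$,
$$\E e'\le(1+\eta)(r\Psi+Cr\eta H).$$
Since $\eta^{-2}\log(eH)\lesssim\eta H$, we conclude that $\E e\le r\Psi+Cr\eta H$.

\emph{Lower bound.} This is a variant of the standard sparse prior argument \cite{DJHS}. Let $\Delta=H^{3/4}$. Fixing $r$ grid frequencies gives $\cR\ge rL$, so we may assume $\Psi>L+\Delta$. Then $L\Upsilon(\Psi/L)=\lambda_r$. Put $s=(\Psi-\Delta)/L>1$. Since $\Upsilon'\ge1/2$ on $[1,\infty)$,
\begin{equation}\label{eq:slack}
L\Upsilon(s)\le\lambda_r-\Delta/2 .
\end{equation}

Pass to the DFT basis, and form $r$ disjoint groups of $M=\lfloor n/r\rfloor\ge e^{\lambda_r}/2$ rows. Independently in each group, choose one row $k^\star$ uniformly at random and give it the value $\boldsymbol\theta$. All other rows are zero. Here $\boldsymbol\theta$ is $\mathcal{CN}(\mathbf 0,s\bI_L)$ conditioned on
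$$L-\tfrac12H^{-1/4}\sqrt L\le\|\boldsymbol\theta\|_2^2/s\le L .$$
By Stirling's formula, the $\mathrm{Gamma}(L)$ density is at least a constant times $L^{-1/2}$ on $[L-\sqrt L/2,L]$. Hence the conditioning event has probability $q\gtrsim H^{-1/4}$.

Consider one group, with signal matrix $\bTh$ and observed rows $\by_k$. Let $\pi_k$ be the posterior probability that $k^\star=k$. The $k$th row of the posterior mean $\bar\bTh$ has norm at most $\pi_k\sqrt{Ls}$. The Bayes risk of the group is therefore
\begin{equation}\label{eq:bayes}
\E\|\bTh\|_F^2-\E\ip{\bTh}{\bar\bTh}\ge Ls\,(1-H^{-1/4}-\E\pi_{k^\star}).
\end{equation}
Let $\ell_k$ be the likelihood ratio of the hypothesis $k^\star=k$ to pure noise, and let $\E_0$ denote expectation under pure noise. For any $\delta>0$,
$$\E\pi_{k^\star}=\frac1M\sum_k\E_0[\ell_k\pi_k]\le\mathbb P(\ell_{k^\star}>M\delta)+\delta .$$
Comparison with the unconditioned Gaussian prior gives
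$$\ell_k\le q^{-1}(1+s)^{-L}\exp\big(s\|\by_k\|_2^2/(1+s)\big).$$

Given $\boldsymbol\theta$, the variable $\|\by_{k^\star}\|_2^2$ has mean at most $L(1+s)$ and variance at most $L+2Ls\lesssim H$. By Chebyshev's inequality, it exceeds $L(1+s)+\Delta/4$ with probability $O(H^{-1/2})$. Outside this event, \eqref{eq:slack} gives $\ell_{k^\star}\le q^{-1}e^{\lambda_r-\Delta/4}$. Taking $\delta=2q^{-1}e^{-\Delta/4}$, we get $\E\pi_{k^\star}\lesssim H^{-1/2}$. Thus \eqref{eq:bayes} is at least $\Psi-CH^{3/4}$. Summing over the $r$ groups completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ast}}\label{app:ast}
\begin{proof}
Let $\nu=n-1$ and $\bb(\theta)=(e^{\im\theta(2t-\nu)})_{t=0}^{\nu}$. This vector equals $\sqrt n\,\ba(\theta/\pi)$ up to a phase. Put $\bX_0=\bb'(0)\be_1^T$. Difference quotients show that all multiples of $\bX_0$ lie in the closure of $\cX_2$. The map $\bZ\mapsto\hat\bX_\cA$ is nonexpansive, so the risk is continuous in $\bX^\star$. It therefore suffices to consider $\bX^\star=\alpha\bX_0$ with $\alpha\to\infty$.

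M.~Riesz's interpolation formula for trigonometric polynomials of degree $\nu$ \cite[Ch.~X]{Zyg} gives
$$\bb'(0)=\sum_{k=1}^{2\nu}\frac{(-1)^{k+1}\bb(\theta_k)}{4\nu\sin^2(\theta_k/2)},\qquad\theta_k=\frac{(2k-1)\pi}{2\nu}.$$
There is a vector $\by$ with $\by^*\bb(\theta)=\sin\nu\theta$. This function is bounded by one and equals $(-1)^{k+1}$ at $\theta_k$. Hence the displayed decomposition attains $\|\bX_0\|_\cA$.

Any subgradient $\bY$ of $\|\cdot\|_\cA$ at $\bX_0$ must then satisfy $\bY^*\bb(\theta_k)=(-1)^{k+1}\sqrt n\,\be_1$ for every $k$. The numbers $\theta_k/\pi$ take $\nu$ distinct values modulo one. So $\kappa\,\partial\|\bX_0\|_\cA$ lies in a fixed affine subspace $\mathcal S$ of complex codimension $\nu L$.

The optimality condition of \eqref{eq:ast} reads $\hat\bX_\cA-\bX^\star=\sigma\bN-\kappa\bY_\alpha$, with $\bY_\alpha\in\partial\|\hat\bX_\cA\|_\cA$. The $\bY_\alpha$ are bounded, so $\hat\bX_\cA/\alpha\to\bX_0$. Every limit point of $\bY_\alpha$ is therefore a subgradient at $\bX_0$. By Fatou's lemma, the limit inferior of the risk is at least $\E\,\mathrm{dist}^2(\sigma\bN,\mathcal S)\ge\sigma^2\nu L$.
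\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
For an integer $s\ge0$, let $\mathsf F_s$ be the Fej\'er mean, which multiplies the $l$th Fourier coefficient by $(1-|l|/(s+1))_+$. Its kernel is a probability density bounded by $1/(4(s+1)x^2)$ on $|x|\le1/2$. Therefore, if $\|\psi(\cdot+x)-\psi\|_1\le b\sqrt{|x|}$ for $|x|\le1/2$, then
\begin{equation}\label{eq:fejer}
\|\psi-\mathsf F_s\psi\|_1\lesssim b/\sqrt{s+1}.
\end{equation}

\begin{proof}
Let $m=\lceil n/2\rceil$. If $r\ge m$, take $\hat\phi\equiv1$. Otherwise, following \cite{Ost}, let $\chi(f)$ be the squared norm of the projection of the length-$m$ unit atom at $f$ onto the span of the length-$m$ atoms at $f_1,\dots,f_r$. This is a trigonometric polynomial of degree less than $m$, with
$$0\le\chi\le1,\qquad\chi(f_i)=1,\qquad\textstyle\int\chi=r/m=:\omega<1 .$$
By the Fej\'er--Riesz theorem, $1-\chi(f)=|p(e^{2\pi\im f})|^2$ for a polynomial $p$ of degree less than $m$ with no zeros in the open unit disc. We have $|p|\le1$ on the closed disc.

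\emph{Step 1: the modulus of $p$ inside the disc.} We claim that, for $0<y\le1$,
\begin{equation}\label{eq:inside}
\int_0^1\big(1-|p((1-y)e^{2\pi\im f})|^2\big)df\lesssim\omega(1+\sqrt{my}).
\end{equation}
We may assume $\omega<1/4$. Let $\beta(f)=-\log|p(e^{2\pi\im f})|\ge0$, and let $\mathsf P_y$ be the Poisson kernel at radius $1-y$. Since $p$ has no zeros in the disc,
$$-\log|p((1-y)e^{2\pi\im f})|=(\mathsf P_y*\beta)(f).$$
The integrand in \eqref{eq:inside} is thus at most $2\min\{1,\mathsf P_y*\beta\}$. Let $\mathcal E=\{\beta>1\}$. From $\chi=1-e^{-2\beta}$, we get $|\mathcal E|\le2\omega$ and $\int_{\mathcal E^c}\beta\le2\omega$.

Let $I$ be a component arc of $\mathcal E$. It has length $\ell\le1/2$ and an endpoint $f_0$ with $\beta(f_0)=1$. For $|z|=1\le|\alpha|$ and $0<\rho<1$,
$$|\rho z-\alpha|^2-\rho|z-\alpha|^2=(1-\rho)(|\alpha|^2-\rho)\ge0 .$$
Multiplying over the zeros of $p$ gives $|p(\rho z)|\ge\rho^{m/2}|p(z)|$. With $\rho=1-\ell$, this yields $(\mathsf P_\ell*\beta)(f_0)\le1+m\ell$. Since $\mathsf P_\ell\gtrsim1/\ell$ on $[-\ell,\ell]$, it follows that
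$$\textstyle\int_I\beta\lesssim\ell(1+m\ell).$$

We deduce that
$$\textstyle\int\min\{1,\mathsf P_y*(\beta1_I)\}\lesssim\ell(1+\sqrt{my}).$$
If $m\ell\le1$, bound the left side by $\int_I\beta$. If $m\ell>1$, use $\mathsf P_y(x)\lesssim y/x^2$. The integrand at distance $x$ from $I$ is then at most $\min\{1,Cym\ell^2/x^2\}$, and integration gives the bound. Finally, $\min\{1,\cdot\}$ is subadditive. Summing over the arcs and adding the contribution of $\mathcal E^c$ proves \eqref{eq:inside}.

\emph{Step 2: smoothness of $p$ on the circle.} Let $M(y)=\int_0^1|p'((1-y)e^{2\pi\im f})|df$. The Schwarz--Pick inequality states that $(1-|z|^2)|p'(z)|\le1-|p(z)|^2$. With \eqref{eq:inside}, it gives
\begin{equation}\label{eq:M}
M(y)\lesssim\omega\sqrt{m/y}
\end{equation}
for $y\ge1/m$. Integral means increase with the radius. Applying this fact to $p'$ and to its reversed polynomial gives
$$M(y)\le M(0)\le(1-1/m)^{-m}M(1/m)\lesssim\omega m .$$
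So \eqref{eq:M} also holds for $y<1/m$.

Write $\tilde p(f)=p(e^{2\pi\im f})$. As in the classical argument of Hardy and Littlewood, join two boundary points at distance $0<x\le1/2$ by two radial segments and an arc of radius $1-x$. This gives
\begin{align*}
\|\tilde p(\cdot+x)-\tilde p\|_1&\le2\textstyle\int_0^xM(y)dy+2\pi xM(x)\\
&\lesssim r\sqrt{x/n}.
\end{align*}

\emph{Step 3: the filter.} Put $\hat\phi=1-\tilde p\cdot\overline{\mathsf F_d\tilde p}$. Its coefficients are supported on $[-d,m)$. It equals one at each $f_i$, because $\tilde p(f_i)=0$. Both factors are bounded by one and satisfy the estimate of Step 2. This gives $\|\hat\phi\|_\infty\le2$ and the required smoothness. Moreover,
$$\hat\phi=\chi+\tilde p\cdot\overline{(\tilde p-\mathsf F_d\tilde p)},$$
so \eqref{eq:fejer} gives the bound on $\|\hat\phi\|_1$.

For $t\le n/2$, take $d=t$. Every $\bx$ in the range of $\bV$ satisfies $x_t=\sum_l\phi_lx_{t+l}$, with all indices in $[0,n)$. Hence
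$$P_{tt}=\sup_{\bx}\frac{|x_t|^2}{\|\bx\|_2^2}\le\|\hat\phi\|_2^2\le2\|\hat\phi\|_1 .$$
Reversing time replaces $f_i$ by $-f_i$, and gives \eqref{eq:lev} for $t>n/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
\begin{proof}
If $K=n$, take $\bA_0=\bB_0=\bP$. Now assume $K<n$. Define
$$\Pi(\bM)=\frac1K\sum_j\bQ_j\bM\bQ_j,\qquad\bB_0=\Pi(\bP).$$
Then $\bB_0\in\cB$ and $\trace(\bB_0)=r$. We record three facts.

First, the Cauchy--Schwarz inequality gives $\sum_j\|\bQ_j\bu\|_2\|\bQ_j\bv\|_2\le K$ for unit vectors $\bu,\bv$. Hence
\begin{equation}\label{eq:pinch}
\|\Pi(\bM)\|_\cG\le\|\bM\|_* .
\end{equation}

Second, let $\bR$ be the cyclic shift. Comparing entries in the DFT basis shows that $\Pi(\bM)=\sum_{h\in\mathbb Z_n}F(h)\bR^h\bM\bR^{-h}$, where
$$F(h)=\frac1{nK}\Big|\sum_{k=0}^{K-1}e^{2\pi\im kh/n}\Big|^2 .$$
This is a probability distribution, and $F(h)\le n/(4Kh^2)$ for $0<|h|\le n/2$. Splitting the sum at $|h|=n/K$ gives
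\begin{equation}\label{eq:F}
\textstyle\sum_hF(h)\sqrt{|h|/n}\lesssim K^{-1/2}.
\end{equation}

Third, let $\bC(\phi)=\sum_{k\in\mathbb Z_n}\hat\phi(k/n)\ba(k/n)\ba(k/n)^*$ be the circulant matrix of a filter $\phi$. For cyclic intervals $I$ and $I'$, this expansion gives
\begin{equation}\label{eq:circ}
\|\bD_I\bC(\phi)\bD_{I'}\|_\cG\le\frac{\sqrt{|I||I'|}}n\|\bC(\phi)\|_* .
\end{equation}
A piecewise filter equals $\sum_J\bD_J\bC(\phi^J)$. We construct $\bA_0=\bA_c+\bA_e$, where $\bA_c$ contains the central rows and $\bA_e$ the edge rows.

\emph{Central rows.} For an interval $I$, let $\bP_I$ be the projection onto the range of $\bD_I\bV$. Its rank is at most $r$. For $I=T+h$ with $|h|<w$, \eqref{eq:lev} gives
\begin{align}
\|\bP_I-\bP\|_F^2&\le2\|(\bI-\bP_I)\bP\|_F^2\le2\|(\bI-\bD_I)\bP\|_F^2\nonumber\\
&=2\textstyle\sum_{t\notin I}P_{tt}\lesssim r\sqrt\varepsilon .\label{eq:shift}
\end{align}

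For a central interval $J$, define
$$\phi^J_l=\frac1{|J|}\sum_{s\in J}(\bP_T)_{s,s+l},$$
where entries outside the matrix are zero. If $\phi_l^J\ne0$, then $J+l$ meets $T$, so $J+l\subset[0,n)$. The rows of $\bP_T$ indexed by $T$ reproduce each $\ba(f_i)$. Hence $\hat\phi^J(f_i)=1$.

A shift multiplies each sinusoid by a scalar, so $(\bP_{T+h})_{t,t'}=(\bP_T)_{t-h,t'-h}$. It follows that
$$\bA_c=\textstyle\sum_{|h|<w}\bW_h\bP_{T+h}.$$
Here $\bW_h$ is diagonal. Its $t$th entry is $1/|J|$ if $t$ and $t-h$ lie in the same central interval $J$, and zero otherwise. We have $\sum_h\bW_h=\bD_T$ and $\sum_h\|\bW_h\|\le4$. Thus $\|\bA_c\|\le4$, and
$$\bA_c-\bP=\textstyle\sum_h\bW_h(\bP_{T+h}-\bP)-(\bI-\bD_T)\bP .$$
Each term has rank at most $2r$, so \eqref{eq:shift} yields
\begin{equation}\label{eq:central}
\|\bA_c-\bP\|_F^2\lesssim r\varepsilon^{1/2},\qquad\|\bA_c-\bP\|_*\lesssim r\varepsilon^{1/4}.
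\end{equation}

Next, $\bC(\phi^J)=|J|^{-1}\sum_{h\in\mathbb Z_n}\bR^h\bD_J\bP_T\bR^{-h}$, so $\|\bC(\phi^J)\|_*\le nr/|J|\le2r/\varepsilon$. Circulant matrices commute with $\bR$, and therefore
$$\bA_c-\bR^h\bA_c\bR^{-h}=\textstyle\sum_J(\bD_J-\bD_{J+h})\bC(\phi^J).$$
There are at most $2/\varepsilon$ central intervals. Each $\bD_J-\bD_{J+h}$ is a difference of projections onto two cyclic intervals of length at most $|h|$. By \eqref{eq:circ} and \eqref{eq:F},
$$\|\bA_c-\Pi(\bA_c)\|_\cG\lesssim r\varepsilon^{-2}K^{-1/2}\le r\varepsilon^{1/2}.$$
Together with \eqref{eq:pinch} and \eqref{eq:central}, this gives
\begin{equation}\label{eq:centralG}
\|\bA_c-\bB_0\|_\cG\lesssim r\varepsilon^{1/4}.
\end{equation}

\emph{Edge rows.} Let $J=[d,d')$ be a left-edge interval, and put $u=(d+1)/n$. By \eqref{eq:cuts}, $d'/n\le2u^{2/3}$. On $J$ we use the filter $\phi$ of Lemma~\ref{lem:edge}. It is admissible because $d'\le n/4$. The block $\bA_J=\bD_J\bC(\phi)$ satisfies $\|\bA_J\|\le2$ and
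$$\|\bA_J\|_F^2\le2d'\|\hat\phi\|_1\lesssim ru^{1/6}.$$

To bound $\|\bA_J\|_\cG$, consider any sequence $\psi$ supported in the support of $\phi$ and in $[-s,s]$. The matrix $\bD_J\bC(\psi)$ uses only the columns in $[0,d'+s)$. By Bernstein's inequality in $L^1$,
$$\|\bC(\psi)\|_*=\textstyle\sum_k|\hat\psi(k/n)|\le n\|\hat\psi\|_1+\|\hat\psi'\|_1\lesssim n\|\hat\psi\|_1 .$$
Thus \eqref{eq:circ} gives
\begin{equation}\label{eq:piece}
\|\bD_J\bC(\psi)\|_\cG\lesssim\sqrt{d'(d'+s)}\,\|\hat\psi\|_1 .
\end{equation}

Let $s_i=2^id'$, and let $q$ be the first index with $s_q\ge n$. Decompose
$$\hat\phi=\mathsf F_{s_0}\hat\phi+\sum_{i<q}(\mathsf F_{s_{i+1}}-\mathsf F_{s_i})\hat\phi+(\hat\phi-\mathsf F_{s_q}\hat\phi).$$
By \eqref{eq:piece}, the first term contributes $O(d'\|\hat\phi\|_1)$. The remaining terms are indexed by $i=0,\dots,q$. The $i$th has coefficients in $[-2s_i,2s_i]$, and by \eqref{eq:fejer} its $L^1$ norm is $O(r/\sqrt{ns_i})$. It therefore contributes $O(r\sqrt{d'/n})$. Hence
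$$\|\bA_J\|_\cG\lesssim ru^{1/6}+r\sqrt{d'/n}\,\log(en/d')\lesssim ru^{1/6}.$$

The right edge is treated by reversing time. Summing with \eqref{eq:edgesum} gives $\|\bA_e\|_\cG+\|\bA_e\|_F^2\lesssim\eta^2r$. The blocks occupy disjoint rows, so $\|\bA_e\|^2\lesssim\log(eH)\lesssim\eta^{-2}$. Every filter that we used equals one at every $f_i$, so $\bA_0\bV=\bV$. Combining these bounds with \eqref{eq:central} and \eqref{eq:centralG} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
\begin{proof}
Take $\sigma=1$ and write $\Psi=\Psi(L,\lambda)\lesssim H$. Recall that $H=\eta^{-250}$. Let $(\bA_0,\bB_0)$ be given by Proposition~\ref{prop:oracle}. This pair is feasible for \eqref{eq:sdp} if $C_0$ is large enough. Put $\Lambda=1+\|\bA_0\|\lesssim1/\eta$, and define
$$\bE=\hat\bA\bZ-\bX^\star,\quad\hat\bM=\hat\bA-\hat\bB,\quad\bGam=(\bI+\bA_0)\bN .$$
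Let $\bG$ be the orthogonal projection of $\bGam$ onto the deterministic space $\cD$ of \eqref{eq:D}. Put $\bG'=(\bA_0-\bP)\bN-\bG$. By \eqref{eq:sizes} and Proposition~\ref{prop:oracle},
\begin{align}
\E\|\bG\|_F^2+\E\|\bG'\|_F^2&\lesssim\Lambda^2r|\cJ|+L\|\bA_0-\bP\|_F^2\nonumber\\
&\lesssim r\eta^2H.\label{eq:G}
\end{align}

\emph{Step 1: a basic inequality.} Write $\mathrm{pen}(\bA,\bB)=\tau\trace(\bB)+\mu\|\bA-\bB\|_\cG$, and let $\Omega=\mathrm{pen}(\bA_0,\bB_0)-\mathrm{pen}(\hat\bA,\hat\bB)$. First-order optimality gives
$$\ip{(\bI-\hat\bA)\bZ}{(\bA_0-\hat\bA)\bZ}\le\Omega .$$
Since $\bA_0\bX^\star=\bX^\star$, the two arguments equal $\bN-\bE$ and $\bA_0\bN-\bE$. Hence
$$\|\bE\|_F^2\le\ip{\bE}{\bGam}-\ip{\bN}{\bA_0\bN}+\Omega .$$
By \eqref{eq:D}, $\bE-\hat\bA\bN\in\cD$, and this space is orthogonal to $\bGam-\bG$. Also $\bGam-\bG=(\bI+\bP)\bN+\bG'$. Therefore
\begin{align}
\|\bE\|_F^2\le{}&\ip{\bE}{\bG}+\ip{\hat\bM\bN}{\bGam-\bG}+\ip{\hat\bB\bN}{\bG'}\nonumber\\
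&+\ip{\hat\bB\bN}{(\bI+\bP)\bN}-\ip{\bN}{\bA_0\bN}+\Omega .\label{eq:basic}
\end{align}

\emph{Step 2: the small terms.} Call band $j$ \emph{light} if $\trace(\bQ_j\bP)\le\eta^2$, and \emph{heavy} otherwise. Since $\sum_j\trace(\bQ_j\bP)=Kr$, at most $Kr/\eta^2$ bands are heavy. Let $\xi$ be the supremum of the following quantities:
\begin{itemize}
\item $\|\bu^*\bN\|_2$ and $\|\bu^*(\bGam-\bG)\|_2/\Lambda$, where $\bu$ is a unit vector of a band or one of the $\bg_{I,k}$;
\item $\|\bu^*\bP\bN\|_2/\eta$, where $\bu$ is a unit vector of a light band.
\end{itemize}

Each of these normalized row vectors, applied to a fixed unit vector of $\mathbb C^L$, is a circular Gaussian variable of variance at most one. The vectors $\bu$ lie in $O(n^3)$ subspaces of dimension at most $K$. Taking $1/4$-nets of these subspaces' unit spheres and of the unit sphere of $\mathbb C^L$ gives
$$\mathbb P(\xi^2>4x)\lesssim n^381^{K+L}e^{-x}.$$
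Since $K\lesssim H$, there is a numerical constant $C_1$ such that $\xi_+:=(\xi^2-C_1H)_+$ satisfies
\begin{equation}\label{eq:xi}
\E\xi_+\le1/n .
\end{equation}

Expanding $\hat\bM$ in atoms gives
\begin{equation}\label{eq:t1}
\ip{\hat\bM\bN}{\bGam-\bG}\le\Lambda\xi^2\|\hat\bM\|_\cG .
\end{equation}
Let $\bS=\bN\bN^*$. The matrix $\hat\bB\preceq\bI$ is a nonnegative combination of matrices $\bu\bu^*$, with each $\bu$ in a band. Hence $\|\hat\bB\bN\|_F^2\le\trace(\hat\bB\bS)\le\xi^2\trace(\hat\bB)$, and
\begin{equation}\label{eq:t2}
\ip{\hat\bB\bN}{\bG'}\le\eta\xi^2\trace(\hat\bB)+\|\bG'\|_F^2/(4\eta).
\end{equation}

\emph{Step 3: the main term.} Set $x_0=4K\log(5/\eta)$ and $\tau_1=(1+3\eta)(L+\Psi+x_0)$. Then $2L\le\tau_1\le L+\Psi+C\eta H$. Define
$$e_j=\begin{cases}(\|\bQ_j\bN\|^2-\tau_1)_+,&j\text{ light},\\
\|\bQ_j(\bS-L\bI)(\bI+\bP)\bQ_j\|_F,&j\text{ heavy}.\end{cases}$$
For every unit vector $\bu$ of band $j$,
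$$\mathrm{Re}\,\bu^*\bS(\bI+\bP)\bu\le\tau_1+\eta\xi^2+e_j .$$
Indeed, the left side is at most $\|\bQ_j\bN\|^2+\eta\xi^2$ for a light band, and at most $2L+e_j$ for a heavy band. Write $\hat\bB=K^{-1}\sum_j\bB_j$ and diagonalize each $\bB_j$. Since $\trace(\bB_j)\le K$,
\begin{equation}\label{eq:t3}
\ip{\hat\bB\bN}{(\bI+\bP)\bN}\le(\tau_1+\eta\xi^2)\trace(\hat\bB)+\textstyle\sum_je_j .
\end{equation}

For fixed matrices $\bM_1$ and $\bM_2$,
$$\E\|\bM_1(\bS-L\bI)\bM_2\|_F^2=L\|\bM_1\|_F^2\|\bM_2\|_F^2 .$$
So a heavy band has $\E e_j\le2K\sqrt L$. By \eqref{eq:sizes}, the heavy bands together contribute at most
$$2K^2\sqrt L\,r/\eta^2\lesssim r\eta^{-247}\le r\eta H .$$

For a fixed unit vector $\bu$, the variable $\|\bu^*\bN\|_2^2$ has the $\mathrm{Gamma}(L)$ distribution. Chernoff's bound, \eqref{eq:psi}, and $\Upsilon'\ge1/2$ on $[1,\infty)$ give, for $x\ge0$,
$$\mathbb P(\|\bu^*\bN\|_2^2\ge L+\Psi+x)\le e^{-L\Upsilon((\Psi+x)/L)}\le e^{-\lambda-x/2}.$$
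The unit sphere of a band has an $\eta/2$-net with at most $(5/\eta)^{2K}=e^{x_0/2}$ points. Moreover, $\|\bQ_j\bN\|^2$ is at most $(1-\eta/2)^{-2}\le1+3\eta$ times the maximum of $\|\bu^*\bN\|_2^2$ over this net. A union bound and integration give $\E e_j\le8e^{-\lambda}$ for each light band. Thus
\begin{equation}\label{eq:ej}
\textstyle\E\sum_je_j\le8ne^{-\lambda}+Cr\eta H .
\end{equation}

\emph{Step 4: conclusion.} None of the constants so far depends on $C_0$. Choose $C_0$ large enough that
$$\tau\ge\tau_1+2\eta C_1H,\qquad\mu\ge\Lambda C_1H .$$
Insert \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} into \eqref{eq:basic}, and use $\ip{\bE}{\bG}\le\frac\eta2\|\bE\|_F^2+\|\bG\|_F^2/(2\eta)$. The terms in $\trace(\hat\bB)\le n$ and $\|\hat\bM\|_\cG\le C_0n$ are cancelled by $\mathrm{pen}(\hat\bA,\hat\bB)$, up to multiples of $\xi_+$. We obtain
\begin{align*}
(1-\tfrac\eta2)\|\bE\|_F^2\le{}&\tau r-\ip{\bN}{\bA_0\bN}+\mu\|\bA_0-\bB_0\|_\cG\\
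&+(\|\bG\|_F^2+\|\bG'\|_F^2)/\eta+\textstyle\sum_je_j\\
&+(2+C_0\Lambda)\,n\xi_+ .
\end{align*}

By Proposition~\ref{prop:oracle}, $\mu\|\bA_0-\bB_0\|_\cG\lesssim r\eta H$, and
$$\E\ip{\bN}{\bA_0\bN}=L\,\mathrm{Re}\trace(\bA_0)\ge Lr-CL\eta^2r .$$
Taking expectations and using \eqref{eq:G}, \eqref{eq:xi} and \eqref{eq:ej} gives
$$(1-\tfrac\eta2)\,\E\|\bE\|_F^2\le r\Psi+Cr\eta H+8ne^{-\lambda}.$$
Since $(1-\eta/2)^{-1}\le1+\eta\le2$ and $\Psi\lesssim H$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DJHS} D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, ``Maximum entropy and the nearly black object,'' \emph{J. Roy. Statist. Soc. B}, vol.~54, 1992.
\bibitem{LPVT} K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, ``Oracle inequalities and optimal inference under group sparsity,'' \emph{Ann. Statist.}, vol.~39, 2011.
\bibitem{DJM} D. L. Donoho, I. Johnstone, and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
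\bibitem{CSPC} Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, ``Sensitivity to basis mismatch in compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{CF} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Commun. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{TBSR} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{BTR} B. N. Bhaskar, G. Tang, and B. Recht, ``Atomic norm denoising with applications to line spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{TBR} G. Tang, B. N. Bhaskar, and B. Recht, ``Near minimax line spectral estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
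\bibitem{LC} Y. Li and Y. Chi, ``Off-the-grid line spectrum denoising and estimation with multiple measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016; arXiv:1408.2242.
\bibitem{YX} Z. Yang and L. Xie, ``Exact joint sparse frequency recovery via optimization methods,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{LYTW} S. Li, D. Yang, G. Tang, and M. B. Wakin, ``Atomic norm minimization for modal analysis from random and compressed samples,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{JN} A. Juditsky and A. Nemirovski, ``Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, 2009.
\bibitem{OHJN} D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski, ``Structure-blind signal recovery,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.
\bibitem{Ost} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, version of June 2026.
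\bibitem{Mal} C. L. Mallows, ``Some comments on $C_p$,'' \emph{Technometrics}, vol.~15, 1973.
\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Pointwise Remez- and Nikolskii-type inequalities for exponential sums,'' \emph{Math. Ann.}, vol.~316, 2000.
\bibitem{CP} X. Chen and E. Price, ``Active regression via linear-sample sparsification,'' in \emph{Proc. Conf. Learning Theory}, 2019.
\bibitem{Zha} R. Zhang, ``Optimal extrapolation bounds for sparse Fourier sums,'' arXiv:2607.10501, 2026.
\bibitem{DP} V. Duval and G. Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{OH} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Nem} A. Nemirovski, ``Topics in non-parametric statistics,'' in \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math., vol.~1738. Springer, 2000.
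\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd~ed. Cambridge Univ. Press, 1959.
\end{thebibliography}
\end{document}
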